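# Structural Properties of Optimal Transmission Policies under Stationary Ergodic Arrivals and Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buffered transmitter sends fluid data over a fading link and trades average power against average delay. Agarwal, Borkar and Karandikar proved that a monotone stationary policy is optimal when the arrivals form a bounded, stochastically monotone Markov chain whose kernel is minorized and Lipschitz in total variation. We construct a deterministic optimal policy, increasing in the backlog, for every jointly stationary ergodic arrival and fading process whose state, or whole past, the scheduler observes. For convex energy costs we assume only that the mean arrival rate is below the peak rate and that a finite average cost is achievable. Optimality holds pathwise and in expectation, from every backlog and almost every input state. A delay bound in the interior of the tradeoff range is met optimally without randomization, even without strict convexity. For bounded stochastically monotone arrivals, an independent uniformly ergodic channel and a finite peak rate above the mean arrival rate, we also find a necessary and sufficient condition for the average cost dynamic programming equation to have a monotone solution.

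**Index Terms**

Transmission scheduling, power–delay tradeoff, stationary ergodic input, pathwise optimality, constrained Markov decision processes.

## I. INTRODUCTION AND RELATED WORK

A transmitter can save energy by spreading its data over many slots and by waiting for a favorable channel. Both lengthen the queue. The resulting tradeoff was analyzed by Berry and Gallager [2].

Our starting point is the work of Agarwal, Borkar and Karandikar [1] on the average cost problem with a continuous state space. Their Theorem 1 solves the dynamic programming equation and obtains a monotone optimal policy. Their Theorem 2 treats a delay constraint when the energy function is strictly convex. The proofs use bounded arrivals and fading, independence of the two, stochastic monotonicity of the arrival kernel, a minorization condition, a Lipschitz condition in total variation, and ergodicity under every stable stationary policy.

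Related structural results cover Markov arrival and channel models [3], finite state Markov arrivals with a finite buffer [4], Markov modulated Poisson arrivals [5], and a partially observed two-state channel [6]. Sufficient conditions for monotonicity in a Markov channel state appear in [7]. Neely [8] allows arbitrary input, with guarantees of approximate optimality.

General average cost theory on Borel spaces usually passes through an optimality equation or inequality [9]–[12]. The minimum pair method [13] avoids this step, at the price of regularity conditions on the kernel and coercive costs. Stationary optimal programs have also long been studied in convex economic models [14]. We know of no earlier result that gives an exactly optimal feedback policy for the present model under ergodicity alone.

We improve on [1] in three ways.

1) An optimal monotone policy exists for every stationary ergodic input with mean rate below the peak rate, whenever a finite cost is achievable (Theorem 1). Arrivals and fading may be unbounded, mutually dependent and long range dependent. The theorem covers cases in which even the optimality inequality has no solution bounded below.

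2) Under the same hypotheses, the constrained problem needs no randomization in the interior of the tradeoff range, even for linear or piecewise linear energy (Theorem 2).

3) For bounded stochastically monotone arrivals and an independent uniformly ergodic channel, one summability condition replaces all the regularity hypotheses of [1]. It is necessary and sufficient for a monotone solution of the dynamic programming equation (Theorem 3).

The method has two main features.

1) We solve an equation for the marginal cost of backlog. Value iteration for this equation is monotone, so no equicontinuity is needed. Working with differences of value functions is classical in queueing control [15], [16]. Here Kac's formula shows that the limit is finite without any mixing assumption.

2) Integrating the marginal cost gives a Bellman equation whose constant is replaced by a function of the input state. The scheduler cannot influence this function, so only its ergodic average matters.

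Section II gives the model and Section III the results. Sections IV, V and VI treat the finite horizon, average cost and constrained problems. Section VII treats the dynamic programming equation, and Section VIII concludes.

## II. MODEL, PROBLEM FORMULATION AND APPROACH

### A. System Model

The input is a Markov chain $(Z_n)$ on a standard Borel space, with kernel $K$. The arrivals are $W_n=w(Z_n)$ and the channel state is $\mu_n=\mu(Z_n)$, where $w$ and $\mu$ are finite nonnegative Borel functions. The backlog obeys

$$X_{n+1}=X_n-Y_n+W_{n+1},\qquad 0\le Y_n\le X_n\wedge y_{max}, \tag{1}$$

with $0<y_{max}\le\infty$. Slot $n$ uses energy $e_n=\mu_nF(Y_n)$, so a larger $\mu$ means a worse channel. The function $F$ is finite, continuous, convex and increasing, and is normalized by $F(0)=0$. The words increasing and decreasing are used in the weak sense.

A policy is *admissible* if $X,Y,Z$ are adapted to a filtration $(\mathcal F_n)$ such that $Z_{n+1}$ has conditional law $K(Z_n,\cdot)$ given $\mathcal F_n$. This permits memory and randomization. We write $E_z$ when $Z_0=z$.

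*Note 1:* Every stationary ergodic sequence $(W_n,\mu_n)$ fits this model, with $Z_n=((W_k,\mu_k))_{k\le n}$. The scheduler then observes the past of the input.

### B. Problem Formulation

Following [1], we measure delay by backlog.

*Definition 1:* The average delay and average power are

$$D=\limsup_N\frac1N E\sum_{n<N}X_n,\qquad P=\limsup_N\frac1N E\sum_{n<N}e_n .$$

The constrained problem is to minimize $P$ subject to $D\le\bar D$. The unconstrained problem is to minimize the average of $c_n=\lambda X_n+e_n$ for a given $\lambda>0$. Its dynamic programming equation is

$$V(x,z)+\rho=\min_{0\le y\le x\wedge y_{max}}\big[\lambda x+\mu(z)F(y)+E_zV(x-y+W_1,Z_1)\big]. \tag{2}$$

A solution consists of a real constant and a real valued Borel function for which the expectations are finite. All minima over $y$ below have the range shown in (2).

*Definition 2:* A *stationary regime* is a stationary admissible sequence $(X_n,Y_n,Z_n)_{n\in\mathbb Z}$ satisfying (1), in which $Z_0$ has the law $\pi$ of assumption (A) below. Its cost is $Ec_0$.

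### C. Mathematical Preliminaries and Assumptions

Our basic assumption is the following.

**(A)** $K$ has an invariant law $\pi$ under which the chain is ergodic, and $w_0:=\pi(w)<y_{max}$.

Some statements concern two special cases.

**(M)** $Z_n=(W_n,\mu_n)$ has independent Markov components with kernels $p$ and $q$, and $p(a,\cdot)$ is stochastically increasing in $a$. We then write $z=(a,\mu)$.

**(B)** (M) holds with arrivals in a bounded interval $[0,w_{max}]$. The kernel $p$ has an invariant law $\pi_W$ with mean $w_0<y_{max}<\infty$. The channel is uniformly ergodic, that is, $\sup_\mu\|q^n(\mu,\cdot)-\pi_C\|_{TV}\le C\beta^n$ for a law $\pi_C$ and some $\beta<1$. We put $\pi=\pi_W\otimes\pi_C$.

Every i.i.d. channel, bounded or not, is allowed in (B).

We use Birkhoff's theorem and the following standard results.

- *Hopf's theorem* [17]. Under (A), $N^{-1}\sum_{n<N}K^n\psi\to\pi(\psi)$ $\pi$-a.e. for $\psi\in L^1(\pi)$.
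- *Kac's formula* [17]. Mark the integers by a stationary ergodic sequence with positive marking probability. If $\sigma_l$ is the $l$-th marked time after $0$, then $E[\sigma_l;\,0\text{ is marked}]=l$.
- *Loynes' theorem* [18]. If $(\eta_n)$ is stationary ergodic with negative mean, then $U_n=(U_{n-1}+\eta_n)^+$ has a finite stationary solution that is a function of $(\eta_k)_{k\le n}$.
- *Azuma's inequality* [19]. A sum of $l$ martingale differences bounded by $b$ exceeds $t>0$ with probability at most $e^{-t^2/(2lb^2)}$. In particular, their averages tend to zero a.s.

Let $f$ be the left derivative of $F$, with $f(0)=0$ and the convention $0\cdot\infty=0$. Let $\mathcal M$ be the class of Borel functions $\ell(x,z)\in[0,\infty]$ that are increasing and left continuous in $x$ and vanish at $x=0$. For $\ell\in\mathcal M$ and $x>0$ define

$$g_\ell(x,z)=E_z\ell(x+W_1,Z_1),\qquad T\ell(x,z)=\lambda+\min_y\max\{\mu(z)f(y),\,g_\ell(x-y,z)\}. \tag{3}$$

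Both functions are defined to be $0$ at $x=0$. For $t\ge0$ put

$$\alpha_t=\sup\{y\le y_{max}:\mu(z)f(y)\le t\},\qquad \gamma_t=\sup\{u:g_\ell(u,z)\le t\},$$

and define

$$y^-_\ell(x,z)=0\vee\sup_{t\ge0}\min(\alpha_t,x-\gamma_t),\qquad y^+_\ell(x,z)=x\wedge y_{max}\wedge\inf_{t\ge0}\max(\alpha_t,x-\gamma_t). \tag{4}$$

The next lemma is a scalar form of the rule for differentiating an infimal convolution [20].

**Lemma 1:** Let $\ell\in\mathcal M$.

i) $T\ell\in\mathcal M$. The functions $y_\ell^-\le y_\ell^+$ are Borel, and are increasing and 1-Lipschitz in $x$.

ii) We have

$$\int_0^xT\ell(u,z)\,du=\lambda x+\min_y\Big[\mu(z)F(y)+\int_0^{x-y}g_\ell(u,z)\,du\Big]. \tag{5}$$

Every $y\in[y_\ell^-,y_\ell^+]$ attains the minima in both (3) and (5).

iii) Raising $g_\ell(\cdot,z)$ raises $T\ell$ and $y^\pm_\ell$. Raising $\mu(z)$ with $g_\ell$ fixed raises $T\ell$ and lowers $y^\pm_\ell$. If $\ell_n\uparrow\ell$ in $\mathcal M$, then $T\ell_n\uparrow T\ell$ and $y^-_{\ell_n}\uparrow y^-_\ell$.

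*Proof:* See Appendix A. ∎

## III. SUMMARY OF MAIN RESULTS AND PROOF OUTLINE

Put $m_0=0$ and $m_{n+1}=Tm_n$. By Lemma 1, $m_n$ increases to the least solution $m\in\mathcal M$ of $m=Tm$. Define

$$H(x,z)=\int_0^xm(u,z)\,du,\qquad r(z)=E_zH(W_1,Z_1),\qquad \rho=\pi(r)\in[0,\infty]. \tag{6}$$

Our policies are

$$y^\theta=(1-\theta)y^-+\theta y^+,\qquad 0\le\theta\le1,\qquad\text{where } y^\pm=y_m^\pm .$$

### A. Stationary Ergodic Input

**Theorem 1:** Assume (A).

1) For $\pi$-a.e. $z$, $m(\cdot,z)$ is finite, and every admissible policy started from any $(x,z)$ satisfies
$$\liminf_N\frac1N\sum_{n<N}c_n\ge\rho\quad\text{a.s.}$$

2) Suppose $\rho<\infty$ and fix $\theta$. The policy $y^\theta$ has a stationary regime of cost $\rho$. For $\pi$-a.e. $z$ and every $x$, its time averaged backlog and energy converge to their means in this regime, both a.s. and in expectation. Thus $y^\theta$ is optimal in both senses.

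3) The functions $y^\theta$ and $x-y^\theta$ increase in $x$, and $y^\theta$ increases in $\lambda$. Under (M), $m$ and $y^\theta$ increase in $a$. If in addition the channel is i.i.d., then $m$ increases and $y^\theta$ decreases in $\mu$.

4) If $\rho<\infty$, $F$ is strictly convex and $\mu>0$ $\pi$-a.e., then the stationary regime of cost $\rho$ is unique.

Parts 1 and 2 show that $\rho<\infty$ is exactly the condition that a finite average cost be achievable. It does not depend on $\lambda$, by (11) below. The condition $w_0<y_{max}$ cannot be dropped either. If $w_0\ge y_{max}$ and $Z_0\sim\pi$, every policy has $EX_n\ge x$, so no finite optimal cost is common to all backlogs.

Write $\rho(\lambda)$ and $y_\lambda^\theta$ to show the dependence on $\lambda$.

**Theorem 2:** Assume (A) and $\rho<\infty$. Then $\rho(\cdot)$ is concave. Let $D_{min}$ and $D_{max}$ be the infimum and supremum of its slopes. Let $\bar D$ be a supergradient of $\rho$ at some $\lambda>0$, as is every $\bar D\in(D_{min},D_{max})$. Then there is a $\theta$ such that, for $\pi$-a.e. $z$ and every $x$:

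1) The deterministic policy $y_\lambda^\theta$ has $D=\bar D$ and $P=P^*:=\rho(\lambda)-\lambda\bar D$.

2) Every admissible policy with $D\le\bar D$ has $P\ge P^*$. Also, under any admissible policy, $\liminf N^{-1}\sum_{n<N}e_n\ge P^*$ a.s. on the event $\{\limsup N^{-1}\sum_{n<N}X_n\le\bar D\}$.

Under the hypotheses of Theorem 1(4), the optimal stationary regime for the constrained problem is unique.

*Note 2:* For $\bar D<D_{min}$, no policy with finite power is feasible. For all $\bar D\ge D_{max}$, the infimum of the power is $\rho(0+)$. Both facts are checked in Section VI.

The following example shows that Theorem 1 cannot be obtained from an optimality inequality with a relative value function bounded below.

**Proposition 1:** There is a countable state input satisfying (A), with $\rho<\infty$, for which no real valued $V$ bounded below satisfies (2) with the optimal $\rho$, even if "$=$" is weakened to "$\ge$".

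*Proof:* See Appendix B. ∎

### B. Stochastically Monotone Arrivals

Under (B), put

$$d_n=E[W_n\mid W_0=w_{max}]-E[W_n\mid W_0=0],\qquad \Gamma=\sum_{n\ge1}d_n .$$

**Theorem 3:** Assume (B). Equation (2) has a solution increasing in $x$ and $a$ if and only if $\Gamma<\infty$. If $\pi_W$ is not a point mass, this is equivalent to $d_n\to0$. When $\Gamma<\infty$, (A) holds, $\rho<\infty$, and:

1) The function $v=\sum_{n\ge0}(K^nr-\rho)$ is bounded, and $V=H+v$ solves (2) with the $\rho$ of (6). Every $y^\theta$ attains the minimum. The function $V$ is convex increasing in $x$, increasing in $a$ and supermodular in $(x,a)$, and $|V|\le C(1+x)^2$. For an i.i.d. channel it increases in $\mu$.

2) From *every* initial state and for every $N$, the expected $N$-slot cost of $y^\theta$ is at most $N\rho+C(1+x)^2$. That of any admissible policy is at least $N\rho-C(1+x)^2$.

3) Let $(V',\rho')$ solve (2), with $V'$ convex increasing in $x$ and $|V'|\le C'(1+x)^k$ for some $C',k$. Then $\rho'=\rho$, and $V'-V$ is a function of $z$ alone that is $\pi$-a.e. constant. It is constant everywhere if $V'$ also increases in $a$ and $\pi_W$ is not a point mass.

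*Note 3:* The minorization in [1] gives $d_n\le w_{max}(1-\delta)^n$, so Theorem 3 covers the model of [1]. It also covers $W_{n+1}=(W_n+B_{n+1})/2$ on $[0,1]$ with fair coin tosses $B_n$. There $d_n=2^{-n}$, although no power of the kernel is minorized. Part 3 gives uniqueness at all backlogs, while [1] gives it on the support of the stationary law. The two uniqueness statements concern different classes of solutions.

The proofs proceed as follows.

1) We identify $m_n$ with the finite horizon marginal cost and derive the monotonicity properties (Section IV).
2) We prove that $m$ is finite, bound every policy from below pathwise, and show that $y^\theta$ attains the bound (Section V).
3) We vary $\lambda$ and $\theta$ to meet the delay constraint (Section VI).
4) We solve a Poisson equation for the input alone, which turns $H$ into a solution of (2) (Section VII).

## IV. UNCONSTRAINED FINITE HORIZON PROBLEM

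Define $H_n$ and $r_n$ from $m_n$ as in (6), and put $y_n^-=y^-_{m_n}$. Taking $y=0$ in (3) shows that $m_n\le n\lambda$. Also $H_n\uparrow H$, $r_n\uparrow r$ and $y_n^-\uparrow y^-$.

**Lemma 2:** The following identities hold in $[0,\infty]$:

$$H_{n+1}(x,z)+r_n(z)=\min_y\big[\lambda x+\mu(z)F(y)+E_zH_n(x-y+W_1,Z_1)\big], \tag{7}$$

$$H(x,z)+r(z)=\min_y\big[\lambda x+\mu(z)F(y)+E_zH(x-y+W_1,Z_1)\big]. \tag{8}$$

The minima are attained by $y_n^-$ and by every $y^\theta$, respectively.

*Proof:* Tonelli's theorem gives $E_zH_n(u+W_1,Z_1)=r_n(z)+\int_0^ug_{m_n}(u',z)\,du'$. Add $r_n(z)$ to both sides of (5) with $\ell=m_n$ to get (7). The choice $\ell=m$ gives (8). ∎

Let $v_0=0$ and $v_{n+1}=r_n+Kv_n$. By (7), $V_n=H_n+v_n$ satisfies the finite horizon Bellman recursion with $V_0=0$. So $V_n$ is the optimal $n$-slot cost, and $y_n^-$ is optimal when $n+1$ slots remain.

Put

$$R_N(z)=\sum_{n<N}K^nr(z). \tag{9}$$

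Iterating (8) gives, for every admissible policy started from $(x,z)$,

$$H(x,z)+R_N(z)\le E_z\Big[\sum_{n<N}c_n+H(X_N,Z_N)\Big],\quad\text{with equality under }y^\theta. \tag{10}$$

**Lemma 3:** Part 3 of Theorem 1 holds. Moreover, $y^-_{\lambda'}\uparrow y^-_\lambda$ as $\lambda'\uparrow\lambda$, and $y^+_{\lambda'}\downarrow y^+_\lambda$ as $\lambda'\downarrow\lambda$.

*Proof:* The claims about $x$ follow from Lemma 1(i).

Under (M), suppose $m_n$ increases in $a$. Then $a'\mapsto m_n(u+a',a',\nu)$ is increasing, so $g_{m_n}$ increases in $a$. By Lemma 1(iii), so does $m_{n+1}$. The property passes to $m$, $g_m$ and $y^\pm$. For an i.i.d. channel, $g_m$ does not depend on $\mu$, and Lemma 1(iii) gives the claims about $\mu$.

For $\kappa\ge1$, induction in (3) gives

$$m^\lambda\le m^{\kappa\lambda}\le\kappa m^\lambda . \tag{11}$$

Hence $y^\pm$ increase in $\lambda$. Also $m^{\lambda'}\uparrow m^\lambda$ as $\lambda'\uparrow\lambda$, which gives the limit of $y^-$. Finally, (11) gives $\gamma^{\kappa\lambda}_{\kappa t}\ge\gamma_t^\lambda$, so $y^+_{\kappa\lambda}\le\max(\alpha_{\kappa t},x-\gamma_t^\lambda)$ for every $t$. Let $\kappa\downarrow1$, use the right continuity of $\alpha_t$, and take the infimum over $t$. ∎

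## V. UNCONSTRAINED AVERAGE COST PROBLEM

Assume (A). Choose $\bar y<y_{max}$ and $\bar\mu<\infty$ such that

$$s(z)=\bar y\,1\{\mu(z)\le\bar\mu\}\quad\text{satisfies}\quad\epsilon:=\pi(s)-w_0>0 .$$

Service at rate $s$ has marginal energy at most $\bar t:=\bar\mu f(\bar y)<\infty$. Put $\xi_j=W_{j+1}-s(Z_j)$ and

$$\tau_x=\min\Big\{n\ge0:\ x+\sum_{j<n}\xi_j\le s(Z_n)\Big\}.$$

As in [1, Lemma 5], we bound the cost of extra fluid by the time needed to clear it.

**Lemma 4:** For all $x$ and $z$,

$$m(x,z)\le\bar t+\lambda E_z(\tau_x+1). \tag{12}$$

For $\pi$-a.e. $z$, the right side is finite for all $x$.

*Proof:* Suppose (12) holds for $m_n$. If $0<x\le s(z)$, taking $y=x$ in (3) gives $m_{n+1}\le\lambda+\bar t$. If $x>s(z)$, take $y=s(z)$. The Markov property gives $g_{m_n}(x-s(z),z)\le\bar t+\lambda E_z\tau_x$, so (12) holds for $m_{n+1}$. Induction and a passage to the limit prove (12).

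For finiteness, take the stationary two-sided input and let $\mathcal G_n=\sigma(Z_k:k\le n)$. Loynes' theorem, with $\eta_n=W_n-s(Z_n)$ and $Q_n=U_{n-1}+W_n$, gives a finite stationary adapted solution of

$$Q_{n+1}=Q_n+\xi_n+I_n,\qquad I_n=(s(Z_n)-Q_n)^+ .$$

If $I_0=0$ a.s., then $Q_n\to-\infty$, which is impossible. So there is a $\delta>0$ with $\Pr(I_0\ge\delta)>0$. Mark the times at which $I_n\ge\delta$. We have

$$x+\sum_{j=0}^{n-1}\xi_j=x-Q_0+Q_n-\sum_{j=0}^{n-1}I_j,$$

and $Q_n\le s(Z_n)$ at marked times. Hence, if $(l-1)\delta\ge x$, then $\tau_x$ is at most the $l$-th marked time in $[0,\infty)$.

Let $A_k\in\mathcal G_0$ be the event that $-k$ is the last marked time before $0$. These events partition the space up to a null set. Kac's formula applied at time $-k$ gives $E[\tau_x;A_k]\le l$. Thus $E_{Z_0}\tau_x=E[\tau_x\mid\mathcal G_0]$ is finite a.s. It suffices to use integer $x$, since $\tau_x$ increases in $x$. ∎

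**Lemma 5:** The lower bound in Theorem 1(1) holds. Every stationary regime has cost at least $\rho$.

*Proof:* Fix an admissible policy and an integer $L$. Define a second queue $\tilde X_n$, reset to $0$ at each multiple of $L$ and otherwise following (1) with $\tilde Y_n=Y_n\wedge\tilde X_n$. Then $\tilde X_n\le X_n$, so its cost in slot $n$ is at most $c_n$. Put $j(n)=L-1-(n\bmod L)$, $\zeta_0=0$ and

$$\zeta_{n+1}=H_{j(n)}(\tilde X_n-\tilde Y_n+W_{n+1},Z_{n+1}).$$

Then $\zeta_n=H_{j(n)+1}(\tilde X_n,Z_n)$ for all $n$, both sides being zero at multiples of $L$. For $\pi$-a.e. $z$, all the $Kw(Z_n)$ are a.s. finite, and (7) gives

$$c_n\ge r_{j(n)}(Z_n)+\zeta_n-E[\zeta_{n+1}\mid\mathcal F_n]. \tag{13}$$

For $n\ge L$ we have $0\le\zeta_n\le\bar\zeta_n:=\lambda L(W_{n-L+1}+\dots+W_n)$.

Fix an integer $M$. The variables $\zeta_{n+1}\wedge M-E[\zeta_{n+1}\wedge M\mid\mathcal F_n]$ are bounded martingale differences, so their averages vanish a.s. The variable $E[(\bar\zeta_{n+1}-M)^+\mid\mathcal F_n]$ is a fixed integrable function of the last $L$ input states. Birkhoff's theorem therefore gives

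$$\liminf_N\frac1N\sum_{n<N}\big(\zeta_n-E[\zeta_{n+1}\mid\mathcal F_n]\big)\ge-E_\pi(\bar\zeta_L-M)^+ .$$

Letting $M\to\infty$ shows that the left side is nonnegative.

For $i<L$, we have $r_{j(n)}\ge r_i\wedge M$ at all but at most $i$ indices of each block. So (13) yields

$$\liminf_N\frac1N\sum_{n<N}c_n\ge\pi(r_i\wedge M)-Mi/L .$$

Let $L$, then $M$, then $i$ tend to infinity.

Birkhoff's theorem was applied to countably many functions of the input alone. The exceptional set of $z$ thus depends neither on the policy nor on $x$. The argument also allows $Z_0\sim\pi$ and a random $X_0$. Fatou's lemma then gives the claim about regimes. ∎

**Lemma 6:** Part 2 of Theorem 1 holds. If $\rho<\infty$ and $X_n^x,e_n^x$ are the backlog and energy under $y^\theta$ from $X_0=x$, then for $\pi$-a.e. $z$ and all $x$,

$$E_z\sum_{n\ge0}\big[\lambda(X_n^x-X_n^0)+(e_n^x-e_n^0)\big]\le H(x,z)<\infty . \tag{14}$$

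*Proof:* By Lemma 3, $X_n^x$ and $e_n^x$ increase in $x$ along each input path. For a.e. $z$, all $H(x,z)$ and $R_N(z)$ are finite. Subtract the equality (10) at backlog $0$ from that at backlog $x$, and drop the nonnegative difference of the terminal terms. This gives (14).

We next use Loynes' backward construction [18]. On the stationary two-sided input, start $y^\theta$ with an empty buffer at time $-k$. The backlog at each time $n$ increases with $k$, to a limit $X_n^*$. The expected cost of slot $0$ also increases with $k$. By (10) and stationarity, the first $N$ of these expectations sum to at most $N\rho$. Each is therefore at most $\rho$.

By monotone convergence, $X_n^*$ is finite. Since $y^\theta$ is continuous in $x$, the limit is a stationary regime for $y^\theta$ with cost at most $\rho$. By Lemma 5 its cost equals $\rho$. It is ergodic, being a stationary function of the input.

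Apply (14) for integer $x$ and use monotonicity. Almost surely, the backlogs and energies of any two trajectories, including the stationary one, have summable differences. Hence their time averages converge a.s. to $EX_0^*$ and $Ee_0^*$.

By Fatou's lemma, the two expected averages have lower limits at least these values. By (10) and Hopf's theorem, the expected average cost has upper limit at most $\rho=\lambda EX_0^*+Ee_0^*$. So both expected averages converge. ∎

The last step adapts a standard uniqueness argument for convex stationary programs [14].

**Lemma 7:** Part 4 of Theorem 1 holds.

*Proof:* Let $(X,Y,Z)$ be a regime of cost $\rho$, and build the regime $(X^*,Y^*)$ of Lemma 6 from the same input. Their midpoint is a regime. By strict convexity its cost is below $\rho$ unless $Y=Y^*$ a.s. Lemma 5 therefore gives $Y=Y^*$, and hence $EX_0=EX_0^*$.

Now $(X\wedge X^*,Y,Z)$ is also a regime. Lemma 5 forces $E(X_0\wedge X_0^*)=EX_0=EX_0^*$. Thus $X=X^*$ a.s. ∎

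Lemmas 3–7 prove Theorem 1.

## VI. CONSTRAINED AVERAGE COST PROBLEM

Assume (A) and $\rho<\infty$. Let $D(\lambda,\theta)$ be the mean backlog in the regime of $y_\lambda^\theta$.

**Lemma 8:** If $\lambda_k\to\lambda>0$ and $y_{\lambda_k}^{\theta_k}\to y_\lambda^\theta$ pointwise, then $D(\lambda_k,\theta_k)\to D(\lambda,\theta)$.

*Proof:* We may assume $\lambda_k\ge\lambda/2$. All these policies then transmit at least as much as $y^-_{\lambda/2}$. Their regimes are dominated by the regime $\bar X$ of that policy, and $E\bar X_0<\infty$.

Let $\Phi_{k,n}(x)$ be the backlog at time $0$ under the $k$-th policy, started from $x$ at time $-n$. Define $\Phi_n(x)$ likewise for the limit policy. By monotonicity,

$$E\Phi_{k,n}(0)\le D(\lambda_k,\theta_k)\le E\Phi_{k,n}(\bar X_{-n}).$$

The policies are 1-Lipschitz in $x$, so $\Phi_{k,n}\to\Phi_n$ pointwise. Both integrands are bounded by $\bar X_0$. The two bounds thus converge to $E\Phi_n(0)$ and $E\Phi_n(\bar X_{-n})$, which enclose $D(\lambda,\theta)$.

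By stationarity, the gap between these limits is $E[X_n^{\bar X_0}-X_n^0]$. The integrand is at most $\bar X_0$, and it tends to zero a.s. by (14). So the gap vanishes as $n\to\infty$. ∎

*Proof of Theorem 2:* Apply Lemma 5 with weight $\lambda'$ to the regime of $y^\theta_\lambda$. This gives

$$\rho(\lambda')\le\rho(\lambda)+(\lambda'-\lambda)D(\lambda,\theta).$$

So $\rho$ is concave, and $D(\lambda,\theta)$ is a supergradient at $\lambda$. By Lemmas 3 and 8,

$$D(\lambda,0)=\lim_{\lambda'\uparrow\lambda}D(\lambda',0),\qquad D(\lambda,1)=\lim_{\lambda'\downarrow\lambda}D(\lambda',1).$$

These limits are the left and right derivatives of $\rho$ at $\lambda$. Lemma 8 also shows that $D(\lambda,\cdot)$ is continuous. It therefore takes the value $\bar D$, and part 1 follows from Theorem 1(2).

Part 2 follows by subtracting $\lambda$ times the average backlog in Theorem 1(1), with Fatou's lemma for the expected version. Finally, a feasible regime with power at most $P^*$ has cost at most $\rho(\lambda)$, so Lemma 7 gives uniqueness. ∎

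To check Note 2, observe that every feasible policy has $P\ge\rho(\lambda)-\lambda\bar D$ for all rational $\lambda>0$. If $\bar D<D_{min}$, this bound tends to infinity with $\lambda$. If $\bar D\ge D_{max}$, every $y_\lambda^\theta$ is feasible with power at most $\rho(\lambda)$, and we let $\lambda\downarrow0$.

## VII. THE AVERAGE COST DYNAMIC PROGRAMMING EQUATION

Assume (B). The letter $C$ denotes constants independent of time and of the initial state, and $\|\cdot\|$ is the supremum norm.

**Lemma 9:** If (2) has a solution $V$ increasing in $x$ and $a$, then $\Gamma<\infty$.

*Proof:* Let $x<x'$. Replacing an action $y'$ at $x'$ by $y'\wedge x$ at $x$ raises neither the energy nor the remaining backlog. So (2) shows that $V-\lambda x$ increases in $x$.

Put $\psi_N(a)=\lambda\sum_{n=1}^NE[W_n\mid W_0=a]$. We claim that $V-\psi_N$ increases in $a$ for every $N$. This holds for $N=0$. If it holds for $N$, then

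$$a'\mapsto V(u+a',a',\nu)-\lambda a'-\psi_N(a')$$

is increasing. Integrating against $p(a,da')q(\mu,d\nu)$ shows that $E_{a,\mu}V(u+W_1,Z_1)-\psi_{N+1}(a)$ increases in $a$. By (2), the claim holds for $N+1$.

It follows that $\lambda\Gamma\le V(0,w_{max},\mu)-V(0,0,\mu)<\infty$. ∎

Let $\psi(a,\mu)$ be bounded and increasing in $a$. Then $K^n\psi(\cdot,\mu)$ is increasing, and its $\pi_W$-average is within $C\beta^n\|\psi\|$ of $\pi(\psi)$. Hence

$$|K^n\psi(a,\mu)-\pi(\psi)|\le K^n\psi(w_{max},\mu)-K^n\psi(0,\mu)+C\beta^n\|\psi\| . \tag{15}$$

Every invariant law of $p$ lies stochastically between $p^n(0,\cdot)$ and $p^n(w_{max},\cdot)$. So if $d_n\to0$, both of these converge weakly to $\pi_W$, which is the unique invariant law. The stationary arrivals are then ergodic. Their product with the mixing channel is ergodic too, so (A) holds.

The next lemma is the splitting argument of Dubins and Freedman [21].

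**Lemma 10:** Suppose $d_n\to0$ and $\pi_W$ is not a point mass. Then $\|K^n\psi-\pi(\psi)\|$ decays geometrically for every bounded Borel $\psi$ increasing in $a$. In particular, $\Gamma<\infty$.

*Proof:* Choose $b$ with positive $\pi_W$-mass strictly on each side. By weak convergence, there are $N$ and $\delta>0$ such that $p^N(w_{max},[0,b])\ge\delta$ and $p^N(0,[b,w_{max}])\ge\delta$. For increasing $\chi$ with values in $[0,1]$,

$$p^N\chi(w_{max})\le\delta\chi(b)+1-\delta,\qquad p^N\chi(0)\ge\delta\chi(b).$$

So $p^N$ contracts the oscillation of increasing functions by the factor $1-\delta$. Apply this to $a\mapsto\int q^n(\mu,d\nu)\psi(a,\nu)$ and use (15). Taking $\psi=w$ gives $\Gamma<\infty$. ∎

From now on assume $\Gamma<\infty$, and keep $s,\epsilon,\bar t,\xi_j$ from Section V. Fix an integer $n_0>\bar t/\lambda$ and put $x_0=(n_0+1)y_{max}$. Call a policy *draining* if $Y_n\ge s(Z_n)$ whenever $X_n\ge x_0$.

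**Lemma 11:**

i) $m(x,z)\le C(1+x)$. Hence $H\le C(1+x)^2$ and $r$ is bounded.

ii) Every $y^\theta$, and every $y_n^-$ with $n\ge n_0$, is draining.

iii) Under a draining policy started from $x$,

$$X_n\le x+x_0+w_{max}+S_n,\qquad S_n:=\max_{0\le k\le n}\sum_{j=k}^{n-1}\xi_j . \tag{16}$$

Each moment of $S_n$ is bounded uniformly in $n$ and $z$.

*Proof:* Since $|K^nw-w_0|\le d_n$ and $s$ depends only on the channel, the series $\phi=\sum_{n\ge0}K^n(Kw-s+\epsilon)$ converges uniformly. The variables

$$\xi_j+\epsilon+\phi(Z_{j+1})-\phi(Z_j) \tag{17}$$

are then bounded martingale differences.

i) For $n\le\tau_x$ we have $x+\sum_{j<n}\xi_j\ge0$. Optional stopping at $\tau_x\wedge n$ gives $\epsilon E_z(\tau_x\wedge n)\le x+2\|\phi\|$. Now use (12).

ii) Induction in (3) gives $m_n(x,z)\ge\lambda\min(n,\lceil x/y_{max}\rceil)$. For $\ell=m_n$ with $n\ge n_0$, it follows that $\gamma_{\bar t}\le n_0y_{max}$. Also $\alpha_{\bar t}\ge s(z)$. So (4) gives $y^\theta\ge y_n^-\ge s(z)$ for $x\ge x_0$.

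iii) To get (16), sum (1) from the slot after the last time before $n$ at which the backlog was below $x_0$, or from time $0$ if there is none. For $l\ge1$ and $t\ge0$, Azuma's inequality applied to (17) gives

$$\Pr\Big(\sum_{j=n-l}^{n-1}\xi_j>t+2\|\phi\|\Big)\le e^{-(t+\epsilon l)^2/(Cl)}\le e^{-2\epsilon t/C}e^{-\epsilon^2l/C}.$$

Summing over $l$ gives a uniform exponential tail for $S_n$. ∎

We now solve Poisson's equation for $r$. Monotone solutions of that equation are studied in [22]. The difficulty here is that $r$ need not be continuous in $a$.

**Lemma 12:** $\sup_z\sum_{n\ge0}|K^nr(z)-\rho|<\infty$.

*Proof:* The function $r$ is bounded, and it increases in $a$ by Lemma 3. If $\pi_W$ is not a point mass, Lemma 10 applies.

Suppose instead that $\pi_W$ is the point mass at $w_0$. Then $w_0$ is absorbing. By stochastic monotonicity, $W_n-w_0$ never changes sign. So $\Xi=\sum_{n\ge1}|W_n-w_0|$ has $E_z\Xi\le\Gamma$ for all $z$. Expanding the square and using the Markov property gives $E_z\Xi^2\le2\Gamma(w_{max}+\Gamma)$.

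Let $S_n^\circ$ be $S_n$ with every arrival replaced by $w_0$. It is independent of the arrivals. It has bounded mean, by Lemma 11 with initial state $(w_0,\mu)$. Since $S_n\le S_n^\circ+\Xi$, every draining policy started empty satisfies

$$\sum_{n\ge1}E_z\big[(1+X_n)|W_n-w_0|\big]\le C(\Gamma+E_z\Xi^2)\le C. \tag{18}$$

Put $H^\circ(x,\mu)=H(x,w_0,\mu)$. Equation (8) at $a=w_0$ gives, for any policy,

$$H^\circ(X_n,\mu_n)+r(w_0,\mu_n)\le c_n+E[H^\circ(X_n-Y_n+w_0,\mu_{n+1})\mid\mathcal F_n]. \tag{19}$$

Equality holds for the draining policy $y^\circ(x,\mu)=y^-(x,w_0,\mu)$. By Lemma 11(i), replacing $X_n-Y_n+w_0$ by $X_{n+1}$ changes $H^\circ$ by at most $C(1+X_{n+1})|W_{n+1}-w_0|$.

Let $J_N$ be the expected $N$-slot cost from $(0,a,\mu)$. Sum (19), bounding the replacement errors by (18) and the terminal term by Lemma 11. We obtain

$$R_N(w_0,\mu)\le J_N(y^-)+C,\qquad J_N(y^\circ)\le R_N(w_0,\mu)+C .$$

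On the other hand, (10) and Lemma 11 give

$$J_N(y^-)\le R_N(a,\mu)\le J_N(y^\circ)+C .$$

Thus $|R_N(a,\mu)-R_N(w_0,\mu)|\le C$. In particular, $R_N(w_{max},\mu)-R_N(0,\mu)\le C$. Summing (15) with $\psi=r$ completes the proof. ∎

*Proof of Theorem 3:* Lemma 9 gives necessity, and Lemma 10 gives the statement about $d_n\to0$. Let $\Gamma<\infty$.

1) By Lemma 12, $v$ is bounded and $v+\rho=r+Kv$. Combining this with (8) gives (2). The function $v$ increases in $a$. For an i.i.d. channel it does not depend on $\mu$. The remaining properties follow from Lemmas 3 and 11, since $m$ is the left derivative of $V$ in $x$.

2) The upper bound follows from (10) and Lemma 12. For the lower bound, consider the optimal $N$-slot policy, which uses $y^-_{N-1-n}$ in slot $n$. It is draining except in the last $n_0$ slots, during which the backlog grows by at most $n_0w_{max}$. So $E_zH(X_N,Z_N)\le C(1+x)^2$ under this policy. Now (10) gives $V_N(x,z)\ge N\rho-C(1+x)^2$.

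3) Let $m'\in\mathcal M$ be the left derivative of $V'$ in $x$, set to $0$ at $x=0$. Convexity gives $m'\le C(1+x)^k$. Subtract from (2) its value at $x=0$ and use (5). This gives $m'=Tm'$, and hence $m'\ge m$.

For the reverse inequality we use a scaling comparison of the kind familiar for concave operators [23]. Fix $\kappa>1$ and put $\Delta=(m'-\kappa m)^+$. The action $y=y^-(x,z)$ attains the minimum in $Tm$. Using it in $Tm'$ gives

$$\Delta(x,z)+(\kappa-1)\lambda\le E_z\Delta(x-y+W_1,Z_1)\quad\text{whenever }\Delta(x,z)>0 .$$

Run $y^-$ from $(x,z)$, and let $\sigma$ be the first time at which $\Delta(X_n,Z_n)=0$. Optional stopping, the Cauchy–Schwarz inequality and Lemma 11(iii) give

$$\Delta(x,z)+(\kappa-1)\lambda E(\sigma\wedge N)\le E[\Delta(X_N,Z_N);\sigma>N]\le C(1+x)^k\Pr(\sigma>N)^{1/2}.$$

This first shows that $E\sigma<\infty$. Letting $N\to\infty$ then shows that $\Delta(x,z)=0$. As $\kappa\downarrow1$ we get $m'=m$.

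Hence $V'=H+v'$, where $v'(z)=V'(0,z)$ is bounded and $v'+\rho'=r+Kv'$. Integration against $\pi$ gives $\rho'=\rho$. Then $v'-v=K^n(v'-v)$ for all $n$, and Hopf's theorem shows that $v'-v$ is $\pi$-a.e. constant. Under the additional hypotheses, Lemma 10 applies to both $v$ and $v'$, so $v'-v$ is constant everywhere. ∎

## VIII. CONCLUSIONS

For a single link with convex energy and mean arrival rate below the peak rate, ergodicity of the input and finiteness of the cost suffice for a deterministic optimal policy that is monotone in the backlog. The same family of policies solves the constrained problem throughout the interior of the tradeoff range. Mixing enters only when one asks for the classical dynamic programming equation. Under (B), that equation has a monotone solution exactly when the expected extra traffic caused by the worst initial arrival state is finite.

Our results on monotonicity in the channel state remain restricted to i.i.d. fading. The proofs also rely on the backlog being scalar, and do not treat several coupled queues.

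## APPENDIX

### A. Proof of Lemma 1

Fix $z$, write $g=g_\ell(\cdot,z)$, and let $k(x)$ be the minimum in (3), with $k(0)=0$. By monotone convergence, $g$ is increasing and left continuous. So is $\mu f$. Both are therefore lower semicontinuous, and the minimum is attained. Their sublevel sets are $\{u\le\gamma_t\}$ and $\{y\le\alpha_t\}$, where $\alpha_t$ and $\gamma_t$ are increasing and right continuous in $t$. Hence

$$k(x)\le t\iff x\le\alpha_t+\gamma_t . \tag{20}$$

i) Being the lengths of the sublevel sets, $\alpha_t$ and $\gamma_t$ are Borel in $z$. So (20) gives $T\ell\in\mathcal M$. Since $\alpha_t$ increases and $x-\gamma_t$ decreases in $t$,

$$\min(\alpha_t,x-\gamma_t)\le\max(\alpha_{t'},x-\gamma_{t'})\quad\text{for all }t,t'.$$

The left side is at most $x\wedge y_{max}$, and the right side is nonnegative. Thus $y_\ell^-\le y_\ell^+$. Rational $t$ suffice in (4), which gives measurability. Monotonicity and the Lipschitz bound are preserved by the suprema and infima in (4).

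ii) Integrating over levels gives

$$\mu F(y)+\int_0^{x-y}g=\int_0^\infty\big[(y-\alpha_t)^++(x-y-\gamma_t)^+\big]dt\ge\int_0^\infty(x-\alpha_t-\gamma_t)^+dt=\int_0^xk .$$

A point $y\in[y_\ell^-,y_\ell^+]$ lies between $\alpha_t$ and $x-\gamma_t$ for every $t$. So $y-\alpha_t$ and $x-y-\gamma_t$ never have strictly opposite signs, and equality holds above. If $k(x)\le t$, their sum is nonpositive by (20), so each is nonpositive. Thus $y$ also attains the minimum in (3).

iii) Raising $g$ lowers $\gamma_t$, and raising $\mu$ lowers $\alpha_t$. If $\ell_n\uparrow\ell$, then $g_{\ell_n}\uparrow g_\ell$, so the corresponding values of $\gamma_t$ decrease to that of $\ell$. All the claims now follow from (4) and (20). ∎

### B. Proof of Proposition 1

Let unit packets arrive at the epochs of a renewal process whose gaps $G$ satisfy $\Pr(G=j)\propto j^{-3}$ for $j\ge1$. Then $EG<\infty$ and $EG^2=\infty$. Let $Z_n$ be the time since the last arrival. Take $\mu\equiv1$, $F(y)=y$ and $y_{max}=\lambda=1$.

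Assumption (A) holds with $w_0=1/EG<1$. Sending each packet on arrival has average cost $2w_0$, so $\rho\le2w_0$.

Put $A_N=W_1+\dots+W_N$. Each unit of fluid arriving by slot $N-1$ incurs cost $1$ for being held in its arrival slot. It incurs a further cost of at least $1$ by being sent in that slot or held in the next. So every policy has $\sum_{n\le N}c_n\ge2A_{N-1}$.

Start from $Z_0=0$. Wald's identity gives $EG\cdot E(A_N+1)=N+EO_N$, where $O_N\ge1$ is the time from $N$ to the next arrival. By the renewal theorem, $O_N$ converges in law to the distribution $\Pr(G\ge j)/EG$, which has infinite mean. Hence $EA_N-Nw_0\to\infty$, and

$$E\sum_{n<N}c_n-N\rho\to\infty\quad\text{for every policy.} \tag{21}$$

Suppose a real valued $V$, bounded below, satisfied (2) with "$\ge$". In slot $n$ choose an action within $2^{-n}$ of the infimum. There are only countably many finite input histories, so this defines an admissible policy. Summation gives

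$$E\sum_{n<N}c_n\le N\rho+V(0,0)-\inf V+2$$

from an empty buffer, which contradicts (21). ∎
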